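# A long-run contest model shows how far track records can reduce the waste of funding competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Grant competitions consume scientific effort. Gross and Bergstrom proposed two remedies, lotteries and funding based on past success, and modeled the first. How much waste can a funder avoid if it may combine proposals, lotteries and track records in any way? We extend their model to careers. Each investigator has a fixed, private scientific value, and funded projects yield noisy outcomes that cannot be manipulated. The funder can commit to its rules and, in our constructions, can verify a proposal's strength.

We prove that the least effort needed to separate an investigator from unfunded rivals is the one-shot effort multiplied by $\exp(-\sum_n\delta^n\mathrm{TV}_n/n)$. Here $\delta$ is the probability that a career continues, and $\mathrm{TV}_n$ is the total variation distance between her $n$-project record and the marginal investigator's. A simple renewal rule attains this minimum for everyone at once. For continuously distributed values and no extra-scientific rewards, that rule with a lottery achieves at least $1/e$ of the gain of any mechanism. For Poisson outcomes, a value density of order $(1-v)^{\gamma-1}$ with $\gamma>1$, long careers of mean length $T$, and sufficiently low paylines, the least loss per grant has order $T^{-(\gamma+1)/(3\gamma+1)}$. It has order $T^{-1/(\gamma+1)}$ without proposals, and order 1 without records.

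## Introduction

Applying for grants is expensive. One round of one Australian funding scheme took an estimated 550 working years of applicants' time [1]. Some reformers would draw lots among acceptable proposals [2], and others would fund people on the strength of what they have already done [3].

Gross and Bergstrom [4] explained why the expense is hard to avoid. A proposal identifies a good project only if a slightly weaker rival would not find it worth writing. As the payline falls, winners and their closest rivals become alike, and under accurate review the effort that separates them approaches the whole value of the grant. A lottery relieves this pressure but funds weaker science. Gross and Bergstrom also suggested rewarding past success, but their model has a single round, so nobody in it has a past. Is the waste inherent in funding science, or does it come from deciding each round in isolation?

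Existing theory answers parts of this question. Optimal one-round allocation with wasteful signals is well understood [5–7], and recent work treats costly misrepresentation [8] and the share of surplus that signaling dissipates [9]. Evidence about a hidden type is known to relax incentive constraints [10, 11] and to change signaling equilibria [12]. Within the theory of grants, surveyed in [13], Azrieli [14] studies the temporary exclusion of applicants, and Liu [15] characterizes two-period funding with a midterm review but no costly proposals. Closest in spirit is statistical contract theory [16, 17], in which an agent pays a given cost and chooses among evidence-based rewards that an unqualified agent would find unprofitable. In our problem the cost is what the designer wants to minimize, and the reward itself generates the evidence. To our knowledge, the least waste over all long-run funding mechanisms has not been determined.

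Here we determine it for investigators whose value persists through a career and whose funded work is publicly observed. We first derive an inequality that every mechanism obeys. We then give a renewal rule that meets it with equality when proposals are assessed accurately. Finally, we add lotteries and ask how well the funder can do when it also chooses whom to fund. The answers show that track records can make proposals more useful to the funder. Proofs appear in Appendix S1.

## A long-run model for scientific funding

We keep the costs and rewards of Gross and Bergstrom [4]. There is a continuum of investigators. Each privately knows her scientific value $v\in[v_{\min},v_{\max}]$, where $v_{\min}>0$, and values have distribution $F$. Except in Proposition 1, $F$ is continuous and strictly increasing on this interval. In each round the funder supports a fraction $p\in(0,1)$ of investigators, the payline.

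A grant produces science worth $v$, and its holder values it at $v_0+v$, where $v_0\ge0$ is an extra-scientific reward. A proposal of strength $x$ wastes $(1-k)g(v)h(x)$, with $k\in[0,1)$. The function $g$ is positive, continuous and non-increasing, and $h$ increases continuously from $h(0)=0$ to infinity. We call $(1-k)h(x)$ the *effort* in the proposal. In units of effort, a grant is worth

$$\beta(v)=\frac{v_0+v}{g(v)},$$

which is strictly increasing in $v$.

We add two features. First, a career continues after each round with probability $\delta\in[0,1)$, independently of everything else, so its mean length is $T=1/(1-\delta)$. An investigator's value stays fixed, and those who leave are replaced by new draws from $F$. Setting $\delta=0$ recovers the one-round model.

Second, each funded round produces a public outcome, such as a count of discoveries. Unfunded rounds produce none. An investigator's outcomes $Y_1,Y_2,\dots$ are independent with density $f_v$. The densities have a common support and vary continuously with $v$ in total variation. Better outcomes suggest higher value: $f_v/f_u$ is non-decreasing when $v>u$.

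A *mechanism* is any rule to which the funder commits. It may request messages and proposals in several stages, randomize, and use the investigator's whole history. Review may be noisy, but as in [4] a panel's assessment depends on value only through the proposal's strength. There are no cash transfers, and an investigator may always stop writing. In a continuum, she takes the behavior of the population as given.

### Scientific efficiency

Let $a_t\in\{0,1\}$ indicate a grant in round $t=0,1,\dots$ of a career, and let $H_t\ge0$ be the effort spent in that round. If an investigator of value $v$ follows a strategy $\pi$, her funding rate and effort rate are

$$N_\pi(v)=(1-\delta)\,\mathbb E_v\sum_t\delta^ta_t,\qquad K_\pi(v)=(1-\delta)\,\mathbb E_v\sum_t\delta^tH_t .$$

She maximizes $\beta(v)N_\pi(v)-K_\pi(v)$, breaking ties in the funder's favor. Write $U(v)\ge0$ for the maximum, and $N(v)$ and $K(v)$ for her equilibrium rates, which we take to be measurable in $v$. The steady-state budget is $\int N\,dF=p$. The scientific gain per grant is value minus waste:

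$$\Gamma=\frac1p\int\big[vN(v)-g(v)K(v)\big]\,dF(v)=\frac1p\int g(v)U(v)\,dF(v)-v_0. \tag{1}$$

Some results concern the *Poisson case*. There, outcomes are Poisson with mean $v$, $v_{\max}=1$, and $F$ has a density between two positive multiples of $(1-v)^{\gamma-1}$ for some $\gamma>1$. Larger $\gamma$ means that excellent investigators are rarer. The baseline distribution in [4] has $\gamma=2$.

## Analysis and numerical results

Let $\mathrm{TV}_n(u,v)$ be the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under values $u$ and $v$. Define the *record factor*

$$\rho(u,v)=\exp\left(-\sum_{n=1}^\infty\frac{\delta^n}{n}\,\mathrm{TV}_n(u,v)\right). \tag{2}$$

It lies between $1/T$ and 1, and it equals 1 if careers last one round or outcomes are uninformative.

**Theorem 1.** *In every mechanism, for all values $u,v$ and every strategy $\pi$,*

$$K_\pi(v)+U(u)\ \ge\ \beta(u)\,\rho(u,v)\,N_\pi(v). \tag{3}$$

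*For $u<v$, equality can hold with $N_\pi(v)>0$ and with the left side divided between its two terms in any proportion.*

Thus every grant to a strong investigator has a price. The funder pays it in her wasted effort or in benefits conceded to a weaker investigator, and Eq. 2 says exactly how far a track record can lower it.

### Funding only the best investigators

Suppose the funder wants to support everyone above $v^\star=F^{-1}(1-p)$ in every round, and nobody below. From here on, our constructions assume that the funder knows the model's parameters and can verify a proposal's strength. Our bounds on competing mechanisms also cover noisy review.

The *renewal rule* works as follows. An investigator without current funding may claim a value $w>v^\star$ and submit a proposal. This starts a *term*, during which she is funded in every round and writes nothing more. Numbering outcomes from the start of the term, it lasts for

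$$\tau_w=\min\Big\{n\ge1:\ \prod_{i=1}^n f_w(Y_i)\le\prod_{i=1}^n f_{v^\star}(Y_i)\Big\}$$

rounds, possibly forever. She may apply again in the round after it ends. Each application requires effort

$$T\beta(v^\star)\big(1-\mathbb E_{v^\star}\delta^{\tau_w}\big), \tag{4}$$

which is what the term would be worth to the marginal investigator. With Poisson outcomes, the term continues while her discoveries per round exceed $(w-v^\star)/\log(w/v^\star)$.

**Theorem 2.** *Under the renewal rule, investigators below $v^\star$ never apply. For every $v>v^\star$, it is optimal to claim $w=v$ and to reapply whenever a term ends. She is then always funded, and*

$$K(v)=\beta(v^\star)\,\rho(v^\star,v).$$

*Every mechanism that funds nobody below $v^\star$ has $K(v)\ge\beta(v^\star)\rho(v^\star,v)N(v)$ for all $v>v^\star$. Hence the least waste per grant at which any mechanism can fund exactly the best fraction $p$ is*

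$$\frac{\beta(v^\star)}p\int_{v>v^\star}g(v)\,\rho(v^\star,v)\,dF(v). \tag{5}$$

With $\rho=1$, Eq. 5 is the waste that Gross and Bergstrom found under perfect discrimination.

The savings can be large even when single projects say little. Suppose a project succeeds with probability $v$, and compare $v=2/3$ with $v^\star=1/3$. If careers average ten rounds, then $\rho\approx0.354$. The renewal rule removes about 65% of this investigator's waste, and no mechanism that funds the same people can remove more.

Records help less when winners and losers are nearly alike, as they are at low paylines.

**Corollary 1.** *In the Poisson case, fund exactly the best fraction $p$ at the least possible waste. Let $p\to0$, allowing $T$ to vary. Then $\Gamma\to1$ if $pT^{\gamma/2}\to\infty$, and $\Gamma\to-v_0$ if $pT^{\gamma/2}\to0$.*

For $\gamma=2$ the deciding quantity is $pT$, the mean number of grants per career. For any fixed career length, the collapse described in [4] still occurs at low enough paylines, however the records are used.

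## Lotteries

A funder facing a low payline can choose a more generous line $q\ge p$. It admits each new investigator with probability $p/q$, and offers those admitted the renewal rule with threshold $F^{-1}(1-q)$. The draw comes before any writing, as proposed in [18]. At $q=1$, those admitted are funded without proposals. Admission scales funding and effort equally, so the gain per grant depends on $q$ but not on $p$, as it does in one round.

More generally, a *two-line renewal lottery* assigns each new investigator at random to one of two lines $q_1,q_2\in[0,1]$, with mean line $p$. Line 0 offers no funding. Such a program never withdraws eligibility after poor results, and it uses no finely graded odds. Nevertheless, it comes within a fixed factor of every mechanism that does.

**Theorem 3.** *For every payline and career length, some two-line renewal lottery has a gain $\Gamma^{\rm lot}$ such that*

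$$\Gamma^{\rm lot}+v_0\ \ge\ \frac1e\,(\Gamma+v_0)$$

*for the gain $\Gamma$ of every mechanism. In particular, if $v_0=0$ it achieves at least $1/e$ of the best possible gain.*

Neither proposals nor records can be dropped. Call a mechanism *record-free* if it does not observe outcomes, and *proposal-free* if it accepts no proposals. Both kinds may use lotteries.

**Corollary 2.** *There is a sequence of instances with $v_0=0$ and $v_{\max}=1$ along which the gain of a renewal lottery tends to 1, while the best record-free gain and the best proposal-free gain both tend to 0.*

For long careers we can find the order of the optimum itself. Define the loss per grant as $L=v_{\max}-\Gamma$. It counts both wasted effort and the shortfall in the value of funded work. A funder who observed values could drive it to zero as $p\to0$.

**Theorem 4.** *In the Poisson case there are constants $c_0,T_0>0$ with the following property. For $T\ge T_0$ and $p\le c_0T^{-\gamma(\gamma+1)/(3\gamma+1)}$, the infimum of $L$ lies between two positive multiples of the entry below. The multiples do not depend on $p$ or $T$.*

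| Mechanisms allowed | Order of least loss | At $\gamma=2$ |
|---|---|---|
| Record-free | $1$ | $1$ |
| Proposal-free | $T^{-1/(\gamma+1)}$ | $T^{-1/3}$ |
| All | $T^{-(\gamma+1)/(3\gamma+1)}$ | $T^{-3/7}$ |

*The last order is attained with at most one proposal per career.*

The middle exponent is familiar from bandit problems with infinitely many arms [19, 20]. It tends to zero as excellence becomes rare, because the funder must pay to try out many weak investigators. The last exponent exceeds $1/3$ for every $\gamma$. Once continued support depends on results, a weak investigator expects only brief funding, and a proposal costing a small fraction of a funded career deters her.

When there are only two values, we can solve the funder's problem exactly.

**Proposition 1.** *Suppose $F$ has two atoms $u<v$, with $r$ investigators of value $v$ for each one of value $u$. If $p\le r/((1+r)T)$, the greatest gain over all mechanisms is*

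$$v-\rho\,\min\left\{g(v)\beta(u),\ \frac{v-u}{\rho+r}\right\},\qquad \rho=\rho(u,v). \tag{6}$$

*The first term corresponds to a mechanism with proposals. The second gives the best proposal-free mechanism.*

Proposals are therefore strictly useful exactly when $g(v)\beta(u)(\rho+r)<v-u$. More informative records lower $\rho$, and so they *widen* the conditions under which the funder should request proposals.

To illustrate, return to the example with success probabilities $1/3$ and $2/3$, and take $r=1/4$, $v_0=1/4$ and $g(v)=1/v$. In one round, proposals lose 0.292 per grant and a pure lottery loses 0.267, so the funder should abolish proposals. With ten-round careers, the best proposal-free mechanism loses 0.195, and bringing proposals back cuts the loss to 0.103.

## Discussion

The waste identified by Gross and Bergstrom survives in the long run, but it is discounted by the factor in Eq. 2. No arrangement of pre-proposals, waiting periods, probationary awards or renewals can improve on that factor in this model. To attain it, the funder asks for a new proposal only when an investigator's results stop supporting the claim she made in her last one.

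Proposals, records and lotteries have different jobs. A record shortens the time for which a weak investigator can expect support. A proposal then deters her cheaply, which spares the funder the cost of trying her out. A lottery keeps the funder from having to separate investigators who are too alike for their records to distinguish. Replacing proposals entirely with track records can thus give up much of what the records make possible.

The renewal rule uses detailed knowledge of the marginal investigator's incentives. The mechanism behind the last row of Theorem 4 uses only upper and lower bounds on $\beta$ and $g$. Its guarantee therefore persists if prestige motives and writing skill vary among investigators in any way within fixed bounds, even if weaker scientists write more easily.

Our analysis has limits. For a general $F$ we have not found the exact optimum, and we do not claim that $1/e$ is the best constant. Values do not change over a career, and outcomes cannot be inflated. Evidence from unfunded work, or reviewers who can see value directly, could allow less waste than Eq. 3 permits. Finally, a lottery drawn once per career concentrates funds on the lucky. Eq. 1 assigns no cost to that concentration, although a funder concerned with fairness or diminishing returns would.

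## References

1. D. L. Herbert, A. G. Barnett, P. Clarke and N. Graves, *BMJ Open* **3**, e002800 (2013).
2. F. C. Fang and A. Casadevall, *mBio* **7**, e00422-16 (2016).
3. J. P. A. Ioannidis, *Nature* **477**, 529 (2011).
4. K. Gross and C. T. Bergstrom, Contest models highlight inherent inefficiencies of scientific funding competitions, *PLoS Biol.* **17**, e3000065 (2019); arXiv:1804.03732.
5. J. D. Hartline and T. Roughgarden, Optimal mechanism design and money burning, *Proc. STOC* (2008).
6. D. Condorelli, *Games Econ. Behav.* **75**, 613 (2012).
7. S. Chakravarty and T. R. Kaplan, *Games Econ. Behav.* **77**, 1 (2013).
8. Y. Li and X. Qiu, Allocating resources under strategic misrepresentation, arXiv:2603.04173.
9. A. Frankel and N. Kartik, How wasteful is signaling?, arXiv:2601.14454.
10. M. H. Riordan and D. E. M. Sappington, *J. Econ. Theory* **45**, 189 (1988).
11. T. Mylovanov and A. Zapechelnyuk, *Am. Econ. Rev.* **107**, 2666 (2017).
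12. B. Daley and B. Green, *J. Econ. Theory* **151**, 114 (2014).
13. C. Carnehl, M. Ottaviani and J. Preusser, Designing scientific grants, NBER (2024).
14. Y. Azrieli, Temporary exclusion in repeated contests, arXiv:2401.06257.
15. Y. Liu, Resource allocation with midterm review, arXiv:2610.15786.
16. S. Bates, M. I. Jordan, M. Sklar and J. A. Soloff, Principal-agent hypothesis testing, arXiv:2205.06812.
17. B. Chugg, A. Ghosh and A. Ramdas, Principal-agent hypothesis testing under adaptive experimentation, arXiv:2610.38872.
18. F. Luebber et al., *Nat. Hum. Behav.* **7**, 1031 (2023).
19. D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp, *Ann. Statist.* **25**, 2103 (1997).
20. Y. Wang, J.-Y. Audibert and R. Munos, Algorithms for infinitely many-armed bandits, *Proc. NIPS* (2008).
21. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), §XII.7.
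22. G. Lorden, *Ann. Statist.* **5**, 1 (1977).
23. E. S. Page, *Biometrika* **41**, 100 (1954).
24. G. V. Moustakides, *Ann. Statist.* **14**, 1379 (1986).
25. M. Chrobak, C. Kenyon, J. Noga and N. E. Young, *Algorithmica* **50**, 455 (2008).

## Appendix S1: Mathematical Details

### The record factor

Fix $u$ and $v$. Let $\ell=\log(f_v/f_u)$, $S_n=\sum_{i\le n}\ell(Y_i)$ and $\tau=\min\{n\ge1:S_n\le0\}$, with $\delta^\infty=0$. Sparre Andersen's identity [21] states that, for any random walk with independent, identically distributed steps,

$$1-\mathbb E\,\delta^\tau=\exp\Big(-\sum_{n\ge1}\frac{\delta^n}n\Pr\{S_n\le0\}\Big).$$

The event $\{S_n\le0\}$ consists of the records that are at least as likely under $u$ as under $v$. Hence $\Pr_u\{S_n\le0\}-\Pr_v\{S_n\le0\}=\mathrm{TV}_n(u,v)$, and

$$\rho(u,v)=\frac{1-\mathbb E_u\delta^\tau}{1-\mathbb E_v\delta^\tau}. \tag{S1}$$

Related undiscounted series appear in Lorden's work on sequential tests [22].

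Monotone likelihood ratios make outcomes stochastically increasing in value. For $u<v$ the event $\{S_n>0\}$ is increasing in the outcomes, so $\mathrm{TV}_n(u',v')\ge\mathrm{TV}_n(u,v)$ whenever $u'\le u<v\le v'$. Thus $\rho$ does not increase as its arguments move apart. It is continuous by dominated convergence.

For $u\le v$, define

$$d(u,v)=\beta(v)-\beta(u)\rho(u,v)\ge0 .$$

Both $d(u,v)$ and $g(v)d(u,v)=v_0+v-g(v)\beta(u)\rho(u,v)$ are non-decreasing in $v$ and non-increasing in $u$.

### The incentive inequality (Theorem 1)

Write $\rho=\rho(u,v)$. We may assume $K_\pi(v)<\infty$. Put

$$m_n=\min_{0\le j\le n}S_j,\qquad R_n=S_n-m_n .$$

Then $R_0=0$ and $R_{n+1}=\max\{0,R_n+\ell(Y_{n+1})\}$. This is Page's CUSUM statistic [23], whose optimality for change detection was proved by Moustakides [24].

*Step 1: an imitator who may quit.* Collect all randomization and review noise in a variable $\omega$. It is independent of the outcomes, and its law does not depend on value. Let $n(t)=\sum_{s<t}a_s$ under $\pi$. The event $\{n(t)=n\}$, and the values of $a_t$ and $H_t$ on it, are determined by $(\omega,Y_1,\dots,Y_n)$. The likelihood ratio of $u$ to $v$ for these variables is $e^{-S_n}$.

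Let an investigator of value $u$ draw a private uniform number $\zeta\in[0,1]$. She follows $\pi$ in round $t$ if $\zeta\le e^{m_{n(t)}}$, and otherwise writes nothing from then on. This is a valid strategy because $m_n$ is non-increasing. Her payoff after quitting is non-negative, so

$$\begin{aligned}
U(u)&\ge(1-\delta)\,\mathbb E_u\sum_t\delta^te^{m_{n(t)}}\big(\beta(u)a_t-H_t\big)\\
&=(1-\delta)\,\mathbb E_v\sum_t\delta^te^{-R_{n(t)}}\big(\beta(u)a_t-H_t\big)\\
&\ge\beta(u)(1-\delta)\,\mathbb E_v\sum_t\delta^ta_te^{-R_{n(t)}}-K_\pi(v).
\end{aligned}\tag{S2}$$

*Step 2: the timing of awards cannot help.* Define the bounded function

$$\Phi(y)=\mathbb E_v\Big[\sum_{n\ge0}\delta^n\big(e^{-R_n}-\rho\big)\ \Big|\ R_0=y\Big],\qquad y\ge0,$$

where $R$ follows the recursion above. The recursion preserves order, so $\Phi$ is non-increasing. Starting from zero, $R_n=S_n$ for $n<\tau$, and $R_\tau=0$. Therefore

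$$\big(1-\mathbb E_v\delta^\tau\big)\Phi(0)=\sum_{n\ge0}\delta^n\big(\Pr\nolimits_u\{\tau>n\}-\rho\Pr\nolimits_v\{\tau>n\}\big)=0$$

by Eq. S1. Hence $\Phi(0)=0$ and $\Phi\le0$.

Let $\Phi_t=\Phi(R_{n(t)})$, and let $\mathcal F_t$ be the history through the award decision in round $t$. We claim that

$$a_t\big(e^{-R_{n(t)}}-\rho\big)\ \ge\ \Phi_t-\delta\,\mathbb E_v[\Phi_{t+1}\mid\mathcal F_t].$$

If $a_t=1$, this is an equality by the definition of $\Phi$. If $a_t=0$, the right side is $(1-\delta)\Phi_t\le0$. Multiplying by $\delta^t$, taking expectations and summing gives

$$\mathbb E_v\sum_t\delta^ta_t\big(e^{-R_{n(t)}}-\rho\big)\ge\Phi(0)=0 .$$

Together with Eq. S2, this proves Eq. 3.

*Step 3: equality.* Offer a single term of length $\tau$, available only at the start of the career, for effort $\theta T\beta(u)(1-\mathbb E_u\delta^\tau)$, where $\theta\in[0,1]$. If $\pi$ accepts the offer, then $N_\pi(v)=1-\mathbb E_v\delta^\tau$. By Eq. S1,

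$$K_\pi(v)=\theta\beta(u)\rho N_\pi(v),\qquad U(u)=(1-\theta)\beta(u)\rho N_\pi(v).\qquad\blacksquare$$

We will use two special cases. In a record-free mechanism, Eq. 3 holds with $\rho$ replaced by 1, because $u$ can follow $\pi$ using outcomes simulated from $f_v$. In a proposal-free mechanism, $K=0$ and $U=\beta N$, so $N(u)\ge\rho(u,v)N(v)$.

### The renewal rule (Theorem 2)

For $w>v^\star$, the length $\tau_w$ is non-decreasing in each outcome. An investigator of value $u\le v^\star$ who starts a term therefore expects a benefit of

$$T\beta(u)\big(1-\mathbb E_u\delta^{\tau_w}\big)\le T\beta(u)\big(1-\mathbb E_{v^\star}\delta^{\tau_w}\big).$$

This is at most the effort in Eq. 4, and strictly less if $u<v^\star$. Summing over terms shows that $U(v^\star)=0$ and that lower values never apply.

Now take $v>v^\star$. By Eq. 3 with $u=v^\star$, any strategy earns her at most $d(v^\star,v)N_\pi(v)\le d(v^\star,v)$. If she always claims $v$ and always reapplies, then $N=1$, and her expected number of applications is $1/(1-\mathbb E_v\delta^{\tau_v})$. Eqs. 4 and S1 give $K=\beta(v^\star)\rho(v^\star,v)$. This strategy earns $d(v^\star,v)$, so it is optimal.

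Finally, in any mechanism an unfunded value $u$ has $U(u)=0$. Apply Eq. 3 and let $u\uparrow v^\star$ to obtain the lower bound. $\blacksquare$

In the numerical example, $S_n$ is a multiple of a simple random walk. For success probability $w$, the first-passage generating function gives

$$1-\mathbb E_w\delta^\tau=\tfrac12\Big(1+\sqrt{1-4w(1-w)\delta^2}\Big)-(1-w)\delta .$$

At $\delta=0.9$, Eq. S1 gives $\rho\approx0.1646/0.4646\approx0.354$.

### Comparison with all mechanisms (Theorem 3)

Add a fictitious value $\bot$ below $v_{\min}$, with $N(\bot)=U(\bot)=0$ and $d(\bot,v)=\beta(v)$. In any mechanism, Eq. 3 and $U\le\beta N$ give

$$U(v)\le U(u)+N(v)\,d(u,v)\qquad(u<v), \tag{S3}$$

including when $u=\bot$. Let $t_q=F^{-1}(1-q)$ for $q<1$, let $t_1=\bot$, and set

$$G(q)=\int_{v>t_q}g(v)\,d(t_q,v)\,dF(v).$$

By Theorem 2, $G(q)$ is the value of $\int gU\,dF$ when everyone is assigned to line $q$. The function $G$ is non-decreasing, and it is continuous on $[0,1)$, so it is upper semicontinuous. Its least concave majorant $\widehat G$ is therefore attained at $p$ by mixing two lines. By Eq. 1, this mixture has $p(\Gamma^{\rm lot}+v_0)=\widehat G(p)$.

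Take a supporting line of $\widehat G$ at $p$, so that

$$G(q)\le M+\lambda q\ \text{ for all }q,\qquad \widehat G(p)=M+\lambda p .$$

Note that $M\ge G(0)=0$. It remains to show that $\int gU\,dF\le e(M+\lambda p)$ in every mechanism. We do not assume that $N$ is monotone.

*Step 1: a chain of imitators.* For $z>0$, let

$$t(z,v)=\sup\{u<v:N(u)\le z\},$$

where the set includes $\bot$. This function is monotone in each argument. We claim that

$$U(v)\le e\int_0^{N(v)}d\big(t(z,v),v\big)\,dz. \tag{S4}$$

This is clear if $N(v)=0$. Otherwise, fix $\zeta\in[0,1)$ and put $z_i=N(v)e^{\zeta-i}$ for $i\ge0$. Shifted geometric levels of this kind are a standard device in online bidding [25].

Fix $m$ and put $u_0=v$. For $1\le i\le m$, choose $u_i<v$ with $N(u_i)\le z_i$ and with $u_i$ arbitrarily close to $t(z_i,v)$. The admissible sets are nested, so by choosing $u_m$ first we can arrange that $u_m\le\dots\le u_0$. Apply Eq. S3 to each consecutive pair of distinct values. Since $N(u_{i-1})\le z_{i-1}=ez_i$, and $d$ is non-decreasing in its second argument,

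$$U(v)\le\beta(v)z_m+e\sum_{i=1}^mz_i\,d(u_i,v).$$

Let each $u_i$ tend to $t(z_i,v)$, and then let $m\to\infty$. Now integrate over $\zeta$. The levels $z_i$ with $i\ge1$ sweep out $(0,N(v))$ exactly once, and $dz=z_i\,d\zeta$. This proves Eq. S4.

*Step 2: each level does no better than a threshold.* Let $\psi(t,v)=g(v)d(t,v)-\lambda$. It is bounded, non-decreasing in $v$ and non-increasing in $t$. Fix $z$ and let $Q=\{v:N(v)>z\}$. We claim that

$$\int_Q\psi\big(t(z,v),v\big)\,dF(v)\le M. \tag{S5}$$

Let $P\subseteq Q$ be the set where the integrand is positive. If $P$ is empty, the claim follows from $M\ge0$. Otherwise take $v'\in P$ and put $t'=t(z,v')$. We compare the integrand with $\psi(t',v)$ for $v>t'$.

- If $t'<v\le v'$, then $v\in Q$ and $t(z,v)=t'$.
- If $v>v'$ and $v\in Q$, then $t(z,v)\ge t'$, so the integrand is at most $\psi(t',v)$.
- If $v>v'$ and $v\notin Q$, then $\psi(t',v)\ge\psi(t',v')>0$.

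Thus values above $t'$ contribute at most $\int_{v>t'}\psi(t',v)\,dF$. This is at most $G(q')-\lambda q'\le M$, where $q'$ is the mass above $t'$. The remaining values contribute at most $\sup|\psi|$ times the mass of $P\cap\{v\le v'\}$. Because $F$ has no atoms, that mass tends to zero as $v'$ approaches $\inf P$. This proves Eq. S5.

*Step 3.* By Eq. S4, Fubini's theorem and Eq. S5,

$$\frac1e\int gU\,dF\le\int_0^1\!\!\int_{N(v)>z}\psi\big(t(z,v),v\big)\,dF\,dz+\lambda\int N\,dF\le M+\lambda p.\qquad\blacksquare$$

### Poisson outcomes (Corollaries 1 and 2)

From here on, $c$ and $C$ denote positive constants that do not depend on $p$ or $T$.

For Poisson means $u,v\le1$, let $B=\sum_y\sqrt{f_u(y)f_v(y)}=e^{-(\sqrt u-\sqrt v)^2/2}$. Then $1-B\ge(u-v)^2/9$ and $\mathrm{TV}_n\ge1-B^n$. Eq. 2 gives

$$\rho(u,v)\le\frac{1-\delta}{1-\delta B}\le\frac1{1+(T-1)(u-v)^2/9}. \tag{S6}$$

In the other direction, the relative entropy between the two Poisson laws is at most $(u-v)^2/v_{\min}$. Pinsker's inequality gives $\mathrm{TV}_n\le C\Delta\sqrt n$ whenever $|u-v|\le\Delta\le1$. It follows that

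$$\rho(u,v)\ge e^{-C\Delta\sqrt T}\qquad\text{and}\qquad\rho(u,v)\ge\frac c{1+T\Delta^2}. \tag{S7}$$

The first bound uses $\sum_n\delta^n/\sqrt n\le3\sqrt T$. For the second, split the series in Eq. 2 at $m=\lceil\Delta^{-2}\rceil$ and at $m+T$. The three parts are at most $C$, $\log(1+T/m)$ and 1.

*Proof of Corollary 1.* As $p\to0$, funded values tend to 1, and $g(v)\beta(v^\star)\to v_0+1$ uniformly among them. Also, $1-v^\star$ has order $p^{1/\gamma}$. If $pT^{\gamma/2}\to0$, then $\rho(v^\star,v)\to1$ uniformly by Eq. S7, so the waste in Eq. 5 tends to $v_0+1$.

Suppose instead that $pT^{\gamma/2}\to\infty$. For each fixed $x$, the share of funded investigators within $x/\sqrt T$ of $v^\star$ is at most $Cx/(\sqrt T(1-v^\star))$, which tends to zero. By Eq. S6, the waste tends to zero. $\blacksquare$

*Proof of Corollary 2.* Take Poisson outcomes, $g\equiv1$, $v_0=0$ and $m=T^{1/4}\to\infty$. Let values have density proportional to $e^{-mv}$ on $[1/m,1]$. Put $v^\star=1-m^{-1/2}$ and take any $p\le1-F(v^\star)$.

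Given $v>v^\star$, the variable $m(v-v^\star)$ is a unit exponential truncated at $\sqrt m$. Hence $T(v-v^\star)^2\to\infty$ in probability. By Eq. S6, the renewal lottery with threshold $v^\star$ has gain tending to 1.

For record-free mechanisms, the proof of Theorem 3 applies with $\rho\equiv1$. In that case $G(q)/q=\mathbb E[v-t_q\mid v>t_q]\le1/m$ for $0<q<1$, and $G(1)\le2/m$. So $\Gamma\le2e/m\to0$.

For proposal-free mechanisms, $\rho\ge1/T$ gives $N(v)\le TN(u)$ for all $u,v$, and hence $N\le Tp$. With $s=(1+2\log T)/m$, we obtain $\Gamma\le s+T(1-F(s))\le s+1/T\to0$. $\blacksquare$

### Low paylines: lower bounds (Theorem 4)

By Eq. 1,

$$Lp=\int\big[(1-v)N(v)+g(v)K(v)\big]\,dF(v). \tag{S8}$$

In particular $L>0$. We may assume that $L$ is below a small constant, since otherwise all three lower bounds hold.

By Markov's inequality, the set $\mathcal A=\{v:1-v\le2L\}$ receives at least half of the grants. Its mass is at most $CL^\gamma$.

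Take any $\Delta$ with $2L\le\Delta\le1-v_{\min}$. The values with $\Delta/2<1-u\le\Delta$ have mass at least $c\Delta^\gamma$. By Eq. S8, one of them has $N(u)\le CLp/\Delta^{\gamma+1}$. Apply Eq. 3 to this $u$, use $U(u)\le\beta(u)N(u)$ and Eq. S7, and integrate over $v\in\mathcal A$. This gives

$$\frac1p\int_{\mathcal A}K\,dF+C\Big(\frac L\Delta\Big)^{\gamma+1}\ \ge\ \frac c{1+T\Delta^2}. \tag{S9}$$

The first term is at most $CL$, by Eq. S8.

For a general mechanism, choose $\Delta=L^{\gamma/(\gamma+1)}$. Then $L(1+TL^{2\gamma/(\gamma+1)})\ge c$. Since $L$ is small, $L\ge cT^{-(\gamma+1)/(3\gamma+1)}$.

For a proposal-free mechanism, the first term in Eq. S9 vanishes, and $\Delta=1-v_{\min}$ gives $L^{\gamma+1}\ge c/T$. For a record-free mechanism, the right side may be replaced by a constant, and the same $\Delta$ gives $L\ge c$.

### Low paylines: constructions (Theorem 4)

A pure lottery has $L\le1$, which settles the first row. The other two rows use a test with a curved boundary.

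Fix $\kappa\in(2,\gamma+1)$. For $\Delta\in(0,1]$ and a claim $w\le1$, define

$$b(n)=\frac{M_0}{\Delta}\,(1+n\Delta^2)^{1-1/\kappa},\qquad \sigma_w=\min\Big\{n\ge1:\ nw-\sum_{i\le n}Y_i>b(n)\Big\}.$$

An investigator who is funded for her first $\sigma_w$ rounds only has funding rate $\nu_w(v)=1-\mathbb E_v\delta^{\sigma_w}$.

**Lemma.** *There are constants $M_0$ and $C_0$, depending only on $\kappa$, such that:*

*(a) if $v\ge w$, then $\nu_w(v)\ge1/2$;*

*(b) if $v\le w-s$ with $0<s\le\Delta$, then $\nu_w(v)\le A(s)$, where*

$$A(s)=\frac{C_0}{T\Delta^2}\Big(\frac\Delta s\Big)^\kappa .$$

*Proof.* (a) The walk is at most $nv-\sum_{i\le n}Y_i$, which is a martingale with variance at most $n$. By Kolmogorov's inequality, the probability of crossing the boundary while $2^j\le1+n\Delta^2<2^{j+1}$ is at most $2M_0^{-2}2^{-j(1-2/\kappa)}$. For large $M_0$, the sum over $j\ge0$ is at most $1/2$. So $\sigma_w=\infty$ with probability at least $1/2$.

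(b) Let $\sigma=\min\{\sigma_w,n\}$. The walk has drift at least $s$, and its steps are at most 1. Wald's identity and the concavity of $b$ give $s\,\mathbb E\sigma\le b(\mathbb E\sigma)+1$. With $x=\Delta^2\,\mathbb E\sigma$, this implies

$$x\le(M_0+1)(\Delta/s)(1+x)^{1-1/\kappa}.$$

Either $x\le1$ or $x^{1/\kappa}\le2(M_0+1)\Delta/s$. In both cases $x\le C_0(\Delta/s)^\kappa$, with $C_0=(2M_0+2)^\kappa$. Let $n\to\infty$ and use $\nu_w(v)\le\mathbb E\sigma_w/T$. $\square$

Below, $s=1-v$ is an investigator's distance from the top.

*Without proposals.* Take $\Delta=1$ and $\varepsilon=T^{-1/(\gamma+1)}$. Admit each investigator with probability $\mu$, and fund her for $\sigma_{1-\varepsilon}$ rounds. By part (a), total funding is at least $c\mu\varepsilon^\gamma$. By part (b), $N\le\mu A(s/2)$ when $s>2\varepsilon$. The integral in Eq. S8 is therefore at most

$$C\mu\Big(\varepsilon^{\gamma+1}+\frac1T\int_0^1s^{\gamma-\kappa}\,ds\Big)\le C\mu\varepsilon^{\gamma+1}.$$

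Some $\mu\le1$ meets any payline $p\le c\varepsilon^\gamma$. Because $\gamma>1$, these include the paylines in the theorem. Hence $L\le C\varepsilon$.

*With proposals.* Now set

$$\varepsilon=T^{-(\gamma+1)/(3\gamma+1)},\qquad \Delta=\varepsilon^{\gamma/(\gamma+1)} .$$

Then $T\Delta^2=1/\varepsilon$, so $A(s)=C_0\varepsilon(\Delta/s)^\kappa$. Let $z_j=2^j\varepsilon$, and let $J$ be the largest index with $z_J\le\Delta$. Write $\beta_{\min}$ and $\beta_{\max}$ for the extremes of $\beta$, and put

$$\alpha_0=1,\qquad\alpha_j=5A(z_j/4)\quad(1\le j\le J),\qquad\varphi=2\beta_{\max}A(z_J/2).$$

We have $\alpha_1\le C\varepsilon^{1-\kappa/(\gamma+1)}$ and $\varphi\le C\varepsilon$. So for large $T$ we have $J\ge2$, $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_J$ and $\varphi\le\beta_{\min}/4$.

At the start of her career, an investigator may choose one option $j\in\{0,\dots,J\}$ or stay out. Option $j$ requires one proposal of effort $T\mu\alpha_j\varphi$. With probability $\mu\alpha_j$ she is then funded for $\sigma_{1-z_j}$ rounds. She receives no other funding. Her payoff from option $j$ is

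$$\mu\alpha_j\big(\beta(v)\,\nu_{1-z_j}(v)-\varphi\big),$$

so her choice does not depend on $\mu\in(0,1]$. There are three cases.

1. Suppose $s\le z_1$. Whatever she chooses, $N\le\mu$ and $K\le\mu\varphi$. If $s\le z_0$, option 0 pays at least $\mu\beta(v)/4$, so her chosen option has $N\ge\mu/4$.

2. Suppose $z_{j-1}<s\le z_j$ with $2\le j\le J$. By part (a), option $j$ pays at least $\mu\alpha_j\beta(v)/4$, which exceeds $\mu\beta(v)A(z_j/4)$. Any option $i\le j-2$ overstates her value by more than $z_j/4$, so by part (b) it pays at most $\mu\beta(v)A(z_j/4)$. She therefore chooses some $i\ge j-1$, and
$$N\le\mu\alpha_{j-1},\qquad K\le\mu\alpha_{j-1}\varphi. \tag{S10}$$

3. Suppose $s>z_J$. Every option $i<J$ overstates her value by more than $z_J/2$, and so has a negative payoff by the choice of $\varphi$. Thus Eq. S10 holds with $j=J+1$. If $s>z_{J+1}$, option $J$ also has a negative payoff, and she stays out.

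By case 1, total funding is at least $c\mu\varepsilon^\gamma$. Since $\varphi\le Cz_j$ and $\kappa<\gamma+1$, the integral in Eq. S8 is at most

$$C\mu\Big(\varepsilon^{\gamma+1}+\varepsilon\Delta^\kappa\sum_{j=2}^{J+1}z_j^{\gamma+1-\kappa}\Big)\le C\mu\big(\varepsilon^{\gamma+1}+\varepsilon\Delta^{\gamma+1}\big)\le C\mu\varepsilon^{\gamma+1}.$$

For any $p\le c_0\varepsilon^\gamma$, choose $\mu$ to meet the payline. Then $L\le C\varepsilon$. $\blacksquare$

### Two values (Proposition 1)

If $N(v)=0$, then $\Gamma\le u$, which is below Eq. 6. Otherwise let $x=N(u)/N(v)$. Eq. 3 and $U(u)\le\beta(u)N(u)$ give $K(v)\ge\beta(u)N(v)\max\{\rho-x,0\}$. Hence

$$v-\Gamma\ \ge\ \frac{(v-u)x+r\,g(v)\beta(u)\max\{\rho-x,0\}}{r+x}.$$

On $[0,\rho]$ the right side is a ratio of affine functions, so it is monotone there. On $[\rho,\infty)$ it is increasing. Its minimum is therefore at $x=0$ or $x=\rho$, and these give the two terms in Eq. 6. A proposal-free mechanism must have $x\ge\rho$.

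Both values are attained by the single-term offer in Step 3 of the proof of Theorem 1, preceded by a lottery. With $\theta=1$, only value $v$ applies, and the waste per grant is $g(v)\beta(u)\rho$. With $\theta=0$, everyone accepts, nobody writes, and $x=\rho$ by Eq. S1. Since $1-\mathbb E_v\delta^\tau\ge1/T$, the lottery can meet any payline $p\le r/((1+r)T)$. $\blacksquare$
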